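\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\begin{center}
{\Large\bf Positive solutions of the doubly infinite Toda lattice\\[1mm]
and matrix models with bosonic determinants}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine all smooth positive solutions $(\tau_n)_{n\in\Z}$ of the
two-dimensional Toda lattice on a rectangle $[0,X)\times[0,Y)$, with no
condition as $n\to\pm\infty$. Up to a gauge factor they correspond one to one
to pairs of extended totally positive kernels, and each is the partition
function of an explicit two-component gas. We then treat the Toda chain in the
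Fourier time of a Hermitian matrix model. Its positive solutions on the whole
time axis with $\int(\tau_1+\tau_{-1})\tau_0^{-1}dt<\infty$ correspond one to
one, up to gauge, to pairs of matrix models. The weights that occur are a
Gaussian times a product of bosonic determinants, subject to an explicit
nondegeneracy condition. This is a nonlinear extension of Schoenberg's theorem
on P\'olya frequency functions. We also find a necessary and sufficient
condition for the Goursat problem to have a positive solution. The model with
logarithmic confinement shows that this solution need not be unique.
\end{abstract}

\section{Introduction}

Suitably normalized partition functions of unitary matrix models obey the Toda
lattice equation (TLE)
\begin{equation}\label{TLE}
\tau_n\,\partial_x\partial_y\tau_n-\partial_x\tau_n\,\partial_y\tau_n
=\tau_{n+1}\tau_{n-1}.
\end{equation}
The index $n$ may be the size of the matrix \cite{Mor} or the number of
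replicas. In the exact replica method \cite{Kanz,SV} both signs of $n$ occur,
one for fermionic and one for bosonic flavors.

Sedrakyan \cite{Sed} carried this approach over to the logarithmically confined
ensemble of Muttalib, Chen, Ismail and Nicopoulos \cite{MCIN}. Its weight,
\begin{equation}\label{log}
w(\lambda)=\prod_{k\ge1}\frac1{1+\lambda^2/\mu_k^2},\qquad
\mu_k=\cosh\frac{k\beta}2,\quad\beta>0,
\end{equation}
makes $\det w(H)$ a product of bosonic determinants. Since $w$ has no
exponential moments, the time of the lattice has to be imaginary. The
$\tau$-functions are then the Fourier transforms
\begin{equation}\label{ZN}
Z_N[w](t)=\frac1{N!}\int\prod_{i<j}(\lambda_i-\lambda_j)^2
\prod_{j=1}^Ne^{it\lambda_j}w(\lambda_j)\frac{d\lambda_j}{2\pi},\qquad Z_0=1,
\end{equation}
which solve (\ref{TLE}) with $t=x-y$. The question raised in \cite{Sed} is
which integrable lattices correspond to this matrix model.

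The passage from the integral to the lattice works for any rapidly decaying
weight, so it cannot single out (\ref{log}). We therefore ask the converse
question. Given only a positive solution of (\ref{TLE}), is it a partition
function, and of which model?

For a chain with a free end, $\tau_{-1}=0$, classical results give the answer.
By Darboux \cite{Dar}, the $\tau_n$ are the Wronskians of one kernel. Their
positivity makes that kernel totally positive \cite{Kar}, and the totally
positive kernels of the form $W(x-y)$ were found by Schoenberg \cite{Sch}. The
matrix interpretation is due to Olshanski and Vershik \cite{OV}; see also
\cite{FKK}.

A doubly infinite chain has no end from which to start. Formal solutions
\cite{UT} and large families of Fredholm determinant solutions \cite{Wid} are
known, and there are classifications for some reductions. In real time
$t=x+y$, Kotani, Xu and Zhang \cite{KXZ} and Zhang \cite{Zha} showed that a
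solution exists for all $t$ exactly when the two half-line spectral measures
have all exponential moments. For the chains with attractive forces that are
periodic in $n$, the $tt^*$ equations, see \cite{GIL,Moc}. For the finite
soliton solutions of the KP equation, regularity is equivalent to total
nonnegativity \cite{KW}. We know of no description of the positive solutions of
(\ref{TLE}) itself.

We prove three results.
\begin{itemize}
\item On a rectangle $[0,X)\times[0,Y)$, every smooth positive solution of
(\ref{TLE}) with $n\in\Z$ is, up to gauge, the partition function of a unique
pair of extended totally positive kernels. Every such pair occurs
(Theorem~\ref{T1}).
\item In Fourier time, the positive solutions on $\R$ for which
$\tau_{\pm1}/\tau_0$ are integrable are parametrized, up to gauge, by two
weights from an explicit class that contains (\ref{log}). They stay within a
bounded distance of the two matrix models, uniformly in $n$ and $t$
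(Theorem~\ref{T2}).
\item Smooth positive data on the two axes extend to a positive solution if and
only if two explicit series converge (Theorem~\ref{T3}).
\end{itemize}

The algebra behind Theorem~\ref{T1} is the inverse scattering transform for the
nonstationary Dirac system \cite{Niz,FS}, and is not new. Two positivity
statements are new. The first says that cutting a positive chain at one bond
leaves two positive chains. Its analogue for finite matrices is Whitney's
reduction theorem \cite{Whi}. The second controls the zeros of the partition
functions in the strength of that bond. It lets us remove the boundary of the
rectangle at any coupling, by the argument of Yang and Lee \cite{YL}.

Section 2 introduces the partition function and locates its zeros. Section 3
contains the two classification theorems. Section 4 treats the Goursat problem
and the weight (\ref{log}). The derivation of the TLE and the proof that
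cutting preserves positivity are given in two Appendices.

\section{The partition function}

Let $\Pi=[0,X)\times[0,Y)$ with $0<X,Y\le\infty$. Smooth means $C^\infty$ up to
the axes. For a kernel $F$ on $\Pi$ and increasing $k$-tuples $\xi,\eta$ we
write $F\binom\xi\eta=\det[F(\xi_i,\eta_j)]$. An upper entry $x^{(n)}$ stands
for the $n$ rows $\partial_x^i$, $0\le i<n$, taken at $x$. A lower entry
$y^{(n)}$ stands for the analogous columns. Put
\[
D_n[F]=F\binom{x^{(n)}}{y^{(n)}}
=\det[\partial_x^i\partial_y^jF]_{i,j=0}^{n-1},\qquad D_0=1 .
\]
By the Sylvester identity the $D_n[F]$ satisfy (\ref{TLE}) for $n\ge1$.

A kernel or matrix is \emph{totally nonnegative} (TN) if all its minors are
nonnegative. A smooth kernel is \emph{extended totally positive} (ETP) if
$D_n[F]>0$ everywhere for all $n$. We use two classical facts. An ETP kernel on
a product of intervals is TN \cite[Ch.~2, \S2]{Kar}. The eigenvalues of a
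square TN matrix are real and nonnegative \cite{GK}.

For two ETP kernels $F,G$ and $n\ge0$ define
\begin{equation}\label{gas}
\tau_n(x,y;\epsilon)=\sum_{k\ge0}\epsilon^k
\int\limits_{0<\xi_1<\dots<\xi_k<x}\;
\int\limits_{0<\eta_1<\dots<\eta_k<y}
F\binom{\xi,\,x^{(n)}}{\eta,\,y^{(n)}}\,G\binom\xi\eta\,d\xi\,d\eta .
\end{equation}
Define $\tau_{-n}$ by exchanging $F$ and $G$. This is the grand partition
function of two species of particles with fugacity $\epsilon$. By Hadamard's
inequality it is entire in $\epsilon$. The integrands are nonnegative and the
term $k=0$ is $D_n[F]>0$. We call the positive sequence
$\tau_n(x,y)=\tau_n(x,y;1)$, $n\in\Z$, the \emph{gluing} of $F$ and $G$.

\subsection{Zeros in the fugacity}

Fix $x,y>0$ and regard kernels as operators from $L^2(0,y)$ to $L^2(0,x)$.
Introduce the Schur complements
\[
F^{[n]}(\xi,\eta)=\frac1{D_n[F](x,y)}\,F\binom{\xi,\,x^{(n)}}{\eta,\,y^{(n)}},
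\qquad \xi\le x,\quad \eta\le y .
\]
By the Sylvester identity the same formula gives the minors of $F^{[n]}$. Hence
$F^{[n]}$ is TN, and by Andr\'eief's identity (\ref{gas}) is a Fredholm series:
\begin{equation}\label{fred}
\tau_n(\epsilon)=D_n[F]\,\det(1+\epsilon F^{[n]}G^T).
\end{equation}
One more step of Gaussian elimination gives
\[
F^{[n]}(\xi,\eta)-F^{[n+1]}(\xi,\eta)=\frac{D_n}{D_{n+1}}\,
\partial_\eta^nF^{[n]}(\xi,y)\;\partial_\xi^nF^{[n]}(x,\eta).
\]
The kernel $F^{[n]}$ is nonnegative and vanishes to order at least $n$ at
$\xi=x$ and at $\eta=y$. So both derivatives become nonnegative after
multiplication by $(-1)^n$, and
\begin{equation}\label{mono}
0\le F^{[n+1]}\le F^{[n]}\le F .
\end{equation}

\begin{lemma}\label{L1}
Let $n\ge0$ and $\|F\|\,\|G\|\le\kappa$. The function
\[
\ell_n(\epsilon)=\ln\frac{\tau_{n+1}(\epsilon)\,\tau_n(0)}
{\tau_n(\epsilon)\,\tau_{n+1}(0)},\qquad\ell_n(0)=0,
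\]
is holomorphic in $\Omega_\kappa=\C\setminus(-\infty,-1/\kappa]$, and
$|\operatorname{Im}\ell_n|<2\pi$ there. Moreover
$|\ell_n(1)|\le2\ln(1+\kappa)$.
\end{lemma}

\begin{proof}
Let $\Omega=\C\setminus(-\infty,0]$ and $s\ge0$. Take uniform grids
$\xi_1<\dots<\xi_m$ in $[0,x)$ and $\eta_1<\dots<\eta_m$ in $[0,y)$. Add points
$\xi_{m+1}\in(\xi_m,x)$ and $\eta_{m+1}\in(\eta_m,y)$. The matrices
\[
A=[F^{[n]}(\xi_i,\eta_j)]_{i,j\le m+1},\qquad
B=\Big[\frac{xy}{m^2}G(\xi_i,\eta_j)\Big]_{i,j\le m}\oplus
\Big[\frac{s\,(n!)^2}{(x-\xi_{m+1})^n(y-\eta_{m+1})^n}\Big]
\]
are TN, and so is $AB^T$. Hence
\[
\det(1+\epsilon AB^T)=\sum_{|I|=|J|}\epsilon^{|I|}\det A_{IJ}\det B_{IJ}
\]
has no zeros in $\Omega$. A term contributes only if both or neither of $I,J$
contain $m+1$. Let $\xi_{m+1}\to x$, $\eta_{m+1}\to y$, and then $m\to\infty$.
The limit is $(\tau_n(\epsilon)+s\epsilon\tau_{n+1}(\epsilon))/D_n[F]$, locally
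uniformly in $\epsilon$. By Hurwitz's theorem it has no zeros in $\Omega$.

This holds for all $s\ge0$ and $n\ge0$, so $\epsilon\tau_{n+1}/\tau_n$ maps
$\Omega$ holomorphically into $\Omega$. By (\ref{fred}) and (\ref{mono}), no
$\tau_n$ vanishes for $|\epsilon|<1/\kappa$. Thus $\ell_n$ is holomorphic in
$\Omega_\kappa$. On $\Omega$ we have
$\operatorname{Im}\ell_n=\arg(\epsilon\tau_{n+1}/\tau_n)-\arg\epsilon$. By
continuity and the maximum principle, $|\operatorname{Im}\ell_n|<2\pi$ on
$\Omega_\kappa$.

The function $2\ln(1+\kappa\epsilon)$ maps $\Omega_\kappa$ conformally onto the
strip $|\operatorname{Im}z|<2\pi$. On the real axis of this strip, hyperbolic
and Euclidean distances are proportional. The last claim now follows from the
Schwarz--Pick lemma.
\end{proof}

For fixed $\kappa$, the holomorphic maps from $\Omega_\kappa$ to this strip that
vanish at $0$ form a compact family. Hence \emph{if the Taylor coefficients of a
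sequence of such maps converge, then their values at $\epsilon=1$ converge to a
number determined by the limiting coefficients}.

\subsection{Color--flavor transformation}

Let $\mathcal W$ be the set of weights
\begin{equation}\label{W}
w(\lambda)=Ce^{-\gamma\lambda^2-i\delta\lambda}
\prod_k\frac{e^{i\delta_k\lambda}}{1+i\delta_k\lambda},\qquad
C>0,\quad\gamma\ge0,\quad\delta\in\R,\quad\delta_k\in\R\setminus\{0\},\quad
\sum_k\delta_k^2<\infty,
\end{equation}
that satisfy at least one of the following nondegeneracy conditions:
\begin{center}
(a) $\gamma>0$;\qquad (b) $\sum|\delta_k|=\infty$;\qquad
(c) infinitely many $\delta_k$ of each sign.
\end{center}
These weights decay faster than any power. They may be complex, and the even
ones are positive. For $W(t)=\int e^{it\lambda}w(\lambda)\,d\lambda/2\pi$,
Andr\'eief's identity gives $D_N[W(x-y)]=Z_N[w](x-y)$.

The next lemma settles the chain with a free end. It is essentially contained
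in \cite{Sch,Kar,OV}. We give a proof because we need strict positivity.

\begin{lemma}\label{L2}
A continuous function $W$ on $\R$ is integrable with $W(x-y)$ ETP if and only
if it is the inverse Fourier transform of some $w\in\mathcal W$.
\end{lemma}

\begin{proof}
Schoenberg's theorem \cite{Sch} states that if $W$ is integrable, nonzero at two
points at least, and $W(x-y)$ is TN, then $w=\int e^{-i\lambda t}W\,dt$ has the
form (\ref{W}). Suppose that (a), (b) and (c) all fail. After a reflection, only
$m<\infty$ of the $\delta_k$ are negative. Then
$\prod_{\delta_k<0}(1+\delta_k\partial_t)W$ is supported on a half-line, and
$D_{m+1}$ vanishes outside it. This proves necessity.

For the converse we write each determinant as a Gaussian integral, as in
\cite{Sed,OV}. Let $\phi_k\in\C^N$ be independent standard complex Gaussian
vectors, and let $\Gamma$ be an independent Hermitian matrix with density
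proportional to $e^{-\Tr\Gamma^2/2}$. The series
\[
T=\delta+\sqrt{2\gamma}\,\Gamma+\sum_k\delta_k(\phi_k\phi_k^\dagger-1)
\]
converges in mean square, and $\langle e^{-i\Tr HT}\rangle=C^{-N}\det w(H)$. So
$T$ has a continuous density, and $Z_N[w](t)$ is a positive multiple of its
value at the scalar matrix $t$. The case $N=1$ shows that $W$ is integrable. If
$\gamma>0$, the density is positive everywhere.

Let $\gamma=0$. After a reflection, either (c) holds or the positive $\delta_k$
have infinite sum. Write $T=T'+T''$, where $T'$ is the sum of $N$ terms
$\delta_k\phi_k\phi_k^\dagger$ with $\delta_k>0$. The law of $T'$ dominates a
multiple of a Wishart law, whose density is continuous and positive on the
positive definite cone. It therefore suffices to show that $T''<t$ with
positive probability. In case (c), the sum of $N$ terms with $\delta_k<0$ can
be arbitrarily negative. In the other case, make $\phi_k$ small for a large
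finite set of indices with $\delta_k>0$. The sum of the remaining terms has a
second moment bounded independently of this set.
\end{proof}

\section{Toda lattice equations}

\subsection{TLE in two variables}

Equation (\ref{TLE}) is unchanged if all $\tau_n$ are multiplied by a common
positive factor of the form $\alpha_1(x)\alpha_2(y)$. We fix this gauge by
calling a solution on $\Pi$ \emph{normalized} if $\tau_0=1$ on both axes.

Given a positive solution, put $u=\tau_1/\tau_0$ and $v=\tau_{-1}/\tau_0$. For
$x\ge a$ and $y\ge b$ define
\begin{equation}\label{cut}
F^{a,b}(x,y)=u(x,y)+\sum_{k\ge1}\int u(\xi_1,y)\prod_{j=1}^k
v(\xi_j,\eta_j)\,u(\xi_{j+1},\eta_j)\,d\xi\,d\eta .
\end{equation}
Here $\xi_{k+1}=x$, and the integral runs over $a<\xi_1<\dots<\xi_k<x$ and
$y>\eta_1>\dots>\eta_k>b$. The series converges on compact sets, because the
domain of integration has volume $(x-a)^k(y-b)^k/(k!)^2$. Define $G^{a,b}$ by
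exchanging $u$ and $v$. We call $(F^{0,0},G^{0,0})$ the \emph{cut} of the
solution.

\begin{theorem}\label{T1}
Gluing is a bijection from the pairs of ETP kernels on $\Pi$ onto the normalized
smooth positive solutions $(\tau_n)_{n\in\Z}$ of (\ref{TLE}) on $\Pi$. Its
inverse is the cut.
\end{theorem}

The proof rests on two propositions, proved in Appendices A and B.

\begin{proposition}\label{PA}
The gluing of two ETP kernels $F,G$ is a normalized smooth positive solution of
(\ref{TLE}), and its cut is $(F,G)$. For small $\epsilon$,
\begin{equation}\label{neu}
\frac{\tau_1(x,y;\epsilon)}{\tau_0(x,y;\epsilon)}
=\sum_{k\ge0}(-\epsilon)^k\,[(FG^T)^kF](x,y),
\end{equation}
where the inner integrations run over $[0,x]$ and $[0,y]$.
\end{proposition}

\begin{proposition}\label{PB}
For every smooth positive solution of (\ref{TLE}) with $n\in\Z$, the kernel
$F^{a,b}$ is ETP. For $k\ge0$ the ratio $D_{k+1}[F^{a,b}]/D_k[F^{a,b}]$ is
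nonincreasing in $a$ and in $b$, and is at least $\tau_{k+1}/\tau_k$. The same
holds for $G^{a,b}$, with $\tau_n$ replaced by $\tau_{-n}$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{T1}]
In view of the propositions, it remains to show that two normalized solutions
with the same cut coincide. Denote their ratios by $u,v$ and $\tilde u,\tilde v$.
On a compact rectangle $[0,X']\times[0,Y']\subset\Pi$, let $d(s)$ be the maximum
of $|u-\tilde u|+|v-\tilde v|$ over $x+y\le s$.

In each term of (\ref{cut}) with $k\ge1$, every factor is evaluated at a point
of $[0,x]\times[0,y]$ with at least one coordinate integrated. Subtracting the
series for the two solutions therefore gives
\[
(|u-\tilde u|+|v-\tilde v|)(x,y)\le
c\int_0^xd(\xi+y)\,d\xi+c\int_0^yd(x+\eta)\,d\eta .
\]
So $d(s)\le2c\int_0^sd$, and $d=0$ by Gronwall's inequality. Now
$\partial_x\partial_y\ln\tau_0=uv$ and the normalization determine $\tau_0$.
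This gives $\tau_{\pm1}$, and (\ref{TLE}) gives the other $\tau_n$.
\end{proof}

\subsection{TLE in Fourier time}

If the $\tau_n$ depend only on $t=x-y$, then $q_n=\ln(\tau_n/\tau_{n-1})$
describes a chain of particles with attractive exponential forces:
\begin{equation}\label{chain}
\ddot q_n=e^{q_n-q_{n-1}}-e^{q_{n+1}-q_n},\qquad n\in\Z .
\end{equation}
Every real solution arises in this way, with
$(\ln\tau_0)^{\cdot\cdot}=-e^{q_1-q_0}$. A real solution on the whole time axis
will be called a \emph{bounce} if $u=e^{q_1}$ and $v=e^{-q_0}$ are integrable.
Thus the chain is torn between particles $0$ and $1$ in the remote past and in
the remote future. Nothing is assumed about the other particles.

To see how wide this class is, suppose that all
$M_n=\int e^{q_{n+1}-q_n}dt$ are finite. Then the momenta
$p_n^\pm=\dot q_n(\pm\infty)$ exist, and $p_n^--p_n^+=M_n-M_{n-1}$.
Integrability forces $p_{n+1}^+\le p_n^+$ and $p_{n+1}^-\ge p_n^-$, so $M_n$ is
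convex in $n$. Suppose that it has a unique minimum, say at $n=0$, and that
$p_0^\pm\ne p_1^\pm$. Then $\max(p_1^+,p_0^-)<\min(p_1^-,p_0^+)$, and
$q_n(t)-ct$ is a bounce for every $c$ strictly between these two numbers.

For a bounce and real $\lambda$, let $S(\lambda)=\Psi(+\infty)$, where
\[
\dot\Psi=\begin{pmatrix}0&u\,e^{-i\lambda t}\\ v\,e^{i\lambda t}&0\end{pmatrix}
\Psi,\qquad\Psi(-\infty)=1 .
\]
Put $w_+(\lambda)=S_{12}(\lambda)$ and $w_-(\lambda)=S_{21}(-\lambda)$. For a
chain with a free end we would have $v=0$, and $w_+$ would be the Fourier
transform of $u$, as in Lemma~\ref{L2}.

\begin{theorem}\label{T2}
The map $q\mapsto(w_+,w_-)$ is a bijection from the bounces onto
$\mathcal W\times\mathcal W$. Put $Q_n^\pm=\ln(Z_n[w_\pm]/Z_{n-1}[w_\pm])$ and
$\kappa=w_+(0)w_-(0)$. Then for all $n\ge1$ and $t\in\R$,
\begin{equation}\label{bound}
0\le Q_n^+(t)-q_n(t)\le2\ln(1+\kappa),\qquad
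0\le Q_n^-(t)+q_{1-n}(t)\le2\ln(1+\kappa).
\end{equation}
\end{theorem}

\begin{proof}
We apply Theorem~\ref{T1} on the quadrants $[-L,\infty)^2$ and let
$L\to\infty$. The following remark will identify the limits. Let $\phi$ be
finite and measurable, and let $\rho$ be measurable and locally bounded. Suppose
that the mixed difference of $\phi(x-y)$ over every rectangle equals the
integral of $\rho(x-y)$ over it. Then $\phi\in C^1$ and $\ddot\phi=-\rho$.
Indeed, adding a second primitive of $\rho$ to $\phi$ gives a measurable
solution of Jensen's equation, which is affine.

\emph{Step 1: the weights belong to $\mathcal W$.}
Let $F_L=F^{-L,-L}$ and $G_L=G^{-L,-L}$. By Proposition~\ref{PB},
$\Phi_n^L=\ln D_n[F_L]$ is nondecreasing in $L$. Since
$F_L(x+s,y+s)=F_{L+s}(x,y)$, its limit is a function $\Phi_n(x-y)$ with values
in $(-\infty,\infty]$. Put $W_+=e^{\Phi_1}$, and define $W_-$ from $G_L$ in the
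same way.

In (\ref{cut}), take the times of the $2k+1$ factors as new variables. They
satisfy $t_0<t_1<\dots<t_{2k}$ and $t_0-t_1+\dots+t_{2k}=x-y$, and the change of
variables has unit Jacobian. Hence
\[
\int W_+dt\le\sum_{k\ge0}\frac{\|u\|_1^{k+1}\|v\|_1^k}{(k+1)!\,k!}<\infty ,
\]
and $\int e^{-i\lambda t}W_+dt$ is the Dyson series of $S_{12}(\lambda)$.
Likewise $W_-$ has Fourier transform $w_-$.

For $n\ge1$ we have
\begin{equation}\label{Phi}
\partial_x\partial_y\Phi_n^L=\exp(\Phi_{n+1}^L-2\Phi_n^L+\Phi_{n-1}^L)>0 .
\end{equation}
Integration over squares gives $\Phi_n(t-h)+\Phi_n(t+h)\le2\Phi_n(t)$. So if
$\Phi_n$ is finite at one point, it is finite everywhere. It is then measurable
and midpoint concave, hence continuous, and $\Phi_n^L$ converges locally
uniformly by Dini's theorem. This applies to $\Phi_1$. If it applies up to
$\Phi_n$, then (\ref{Phi}) and Fatou's lemma show that $\Phi_{n+1}$ is finite
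almost everywhere. By induction it applies to all $n$.

We can now pass to the limit in the integrated form of (\ref{Phi}). The $\Phi_n$
are smooth, and the $e^{\Phi_n}$ solve (\ref{TLE}) for $n\ge1$, with
$\Phi_0=0$. Therefore $D_n[W_+(x-y)]=e^{\Phi_n}>0$. Lemma~\ref{L2} gives
$w_+\in\mathcal W$, and similarly $w_-\in\mathcal W$.

\emph{Step 2: injectivity.}
Since $0\le F_L\le W_+(x-y)$ and $0\le G_L\le W_-(x-y)$, Young's inequality
gives $\|F_L\|\,\|G_L\|\le\kappa$ for every $L$. Fix $(x,y)$, and let
$\ell_0^L$ be the function of Lemma~\ref{L1} for the pair $F_L,G_L$. By
Theorem~\ref{T1},
\[
u(x-y)=F_L(x,y)\exp\ell_0^L(1).
\]
By monotone convergence, the coefficients in (\ref{neu}) tend to the same
integrals formed from $W_\pm$ over $(-\infty,x]$ and $(-\infty,y]$. These are
at most $\|W_+\|_\infty\kappa^k$. So the Taylor coefficients of $\ell_0^L$ have
limits that depend only on $W_\pm$. By the remark after Lemma~\ref{L1}, so does
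$u$. The same holds for $v$. Finally, $q_0$ and $q_1$ determine all $q_n$
through (\ref{chain}).

\emph{Step 3: surjectivity.}
Let $w_\pm\in\mathcal W$, with inverse Fourier transforms $W_\pm$. By
Lemma~\ref{L2}, the kernels $F=W_+(x-y)$ and $G=W_-(x-y)$ are ETP. Glue them on
$[-L,\infty)^2$, and put $q_n^L(x,y)=\ln(\tau_n/\tau_{n-1})$. For $n\ge0$ we
have $q_{n+1}^L=Q_{n+1}^++\ell_n^L(1)$. By (\ref{fred}),
\[
\ell_n^L(\epsilon)=\sum_{k\ge1}\frac{(-\epsilon)^k}k
\Big[\Tr(F^{[n]}G^T)^k-\Tr(F^{[n+1]}G^T)^k\Big]
\]
near $\epsilon=0$. The kernels $F^{[n]}$ do not depend on $L$. By (\ref{mono}),
each bracket is the integral of a fixed nonnegative function over a domain that
grows with $L$. It is bounded in $L$ by Lemma~\ref{L1}, so it converges. Hence
$\ell_n^L(1)$ converges. The same argument applies to the other half of the
chain.

Thus $q_n^L(x,y)$ has a pointwise limit for every $n\in\Z$. By translation, the
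limit is a function $q_n(x-y)$. Lemma~\ref{L1} and Proposition~\ref{PB} give
(\ref{bound}) for $q^L$, and hence for $q$. These bounds allow us to pass to the
limit in the integrated form of
$\partial_x\partial_yq_n^L=e^{q_{n+1}^L-q_n^L}-e^{q_n^L-q_{n-1}^L}$. So $q$
solves (\ref{chain}). It is a bounce, because $u\le W_+$ and $v\le W_-$.

By Proposition~\ref{PA}, the series (\ref{cut}) formed from $q^L$, with
$a=b=-L$, equals $W_+(x-y)$. Its $k$-th integrand is dominated by the one formed
from $W_\pm$, whose integral is at most $\|W_+\|_\infty\kappa^k/(k!)^2$. By
dominated convergence, the series formed from $q$, with $a=b=-\infty$, also
equals $W_+$. The same holds for $W_-$. By Step 1, the bounce $q$ has the
prescribed weights.
\end{proof}

\section{Goursat problem and logarithmic confinement}

Prescribe smooth positive functions $\tau_n(x,0)$ and $\tau_n(0,y)$, $n\in\Z$,
which agree at the origin and have $\tau_0=1$. Put
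$V_j=\tau_{j+1}\tau_{j-1}/\tau_j^2$ and
\[
A_{j,n}(x)=\int\limits_{x>x_{j+1}>\dots>x_n>0}\ \prod_{i=j+1}^nV_i(x_i,0)\,dx_i,
\qquad A_n(x)=\tau_1(x,0)A_{0,n}(x),
\]
with $A_{n,n}=1$ and $A_{j,n}=0$ for $j>n$. Define $B_n(y)$ in the same way from
the data on the other axis. Such iterated integrals give the general solution of
finite chains \cite{LS}. Set
\[
\Sigma^+(x,y)=\sum_{n\ge0}\frac{\tau_n(0,0)}{\tau_{n+1}(0,0)}A_n(x)B_n(y),
\]
and define $\Sigma^-$ by replacing $\tau_n$ with $\tau_{-n}$ throughout.

\begin{theorem}\label{T3}
These data extend to a smooth positive solution of (\ref{TLE}) on $\Pi$ if and
only if $\Sigma^+$ and $\Sigma^-$ are finite at every point of $\Pi$.
\end{theorem}

\begin{proof}
On the axes, (\ref{gas}) reduces to $\tau_n=D_n[F]$ and $\tau_{-n}=D_n[G]$. By
Theorem~\ref{T1}, we must show that an ETP kernel with $D_n[F]=\tau_n$ on the
axes exists exactly when $\Sigma^+$ is finite.

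Let $F$ be such a kernel, and put
$F_{[n]}=F\binom{0^{(n)},\,x}{0^{(n)},\,y}\big/\tau_n(0,0)\ge0$. The function
$\partial_y^nF_{[n]}(x,0)$ is $O(x^n)$. The Wronskian of the first $n+1$ of
these functions is $\tau_{n+1}(x,0)$. These two properties determine the
functions successively, through linear differential equations, and the $A_n$
have the same properties. Hence $\partial_y^nF_{[n]}(x,0)=A_n(x)$, and similarly
$\partial_x^nF_{[n]}(0,y)=B_n(y)$. By Gaussian elimination,
$F_{[n]}-F_{[n+1]}$ is the $n$-th term of $\Sigma^+$. So $\Sigma^+\le F$.

Conversely, let $\Sigma^+$ be finite. The $A_{j,n}$ are nonnegative and
nondecreasing, and $A_{j,n}'=V_{j+1}A_{j+1,n}$. So for $x<x'$ we have
$A_{j,n}(x)\le c\,A_{0,n}(x')$, with $c$ independent of $n$. The series may
therefore be differentiated term by term any number of times. The derivative of
a minor of $(A_{j,n})$ is a nonnegative combination of minors with larger row
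indices, and $A_{j,n}(0)=\delta_{jn}$. So all these minors are nonnegative. The
Wronskian of $A_{n_1},\dots,A_{n_k}$ is $\tau_k(x,0)\det[A_{j,n_i}]_{0\le j<k}$.
The Cauchy--Binet formula now gives
\[
D_k[\Sigma^+]\ge\tau_k(x,0)\,\tau_k(0,y)/\tau_k(0,0)>0,
\]
with equality on the axes. So $F=\Sigma^+$ has the required properties.
\end{proof}

We now return to the weight (\ref{log}). It belongs to $\mathcal W$ by condition
(c), with $\delta_{\pm k}=\pm1/\mu_k$. For $t>0$, move the contour in the
Fourier integral for $W$ past sufficiently many poles. The Cauchy--Binet formula
turns $Z_N$ into a sum over subsets of poles, like the one in \cite{Sed}, plus a
smaller remainder. The leading term is a nonzero multiple of
$e^{-(\mu_1+\dots+\mu_N)t}$. Since $W$ is even, (\ref{bound}) shows that every
bounce with $w_+=w$ has
\[
q_n(t)=-\mu_n|t|+O(1),\qquad t\to\pm\infty,
\]
for each $n\ge1$. The masses of the bosonic flavors are thus the asymptotic
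speeds of the Toda particles.

The same weight shows that the solution in Theorem~\ref{T3} need not be unique.
On $[0,\infty)^2$, the kernel $F=W(x-y)$ is the scalar product of
$e^{ix\lambda}$ and $e^{iy\lambda}$ in $L^2(w\,d\lambda/2\pi)$. So
$F_{[n]}(x,x)$ is the squared distance from $e^{ix\lambda}$ to the polynomials
of degree less than $n$. If $\Sigma^+=F$, all these exponentials and their
conjugates would lie in the closure of the polynomials, which would then be
dense. By Krein's criterion \cite{Akh}, polynomials are not dense in $L^2(w)$
when $\int(1+\lambda^2)^{-1}\ln w\,d\lambda>-\infty$. This holds for
(\ref{log}), since $-\ln w=O(\ln^2|\lambda|)$ at infinity. Hence $F$ and
$\Sigma^+$ are different ETP kernels with the same data on the axes. Gluing each
to the same $G$ gives two positive solutions of one Goursat problem.

Finally we compare Theorem~\ref{T2} with a solvable case. For $\rho>0$, the
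formulas
\[
e^{q_{n+1}-q_n}=\frac{n^2+\rho^2}{\cosh^2t},\qquad u=v=\frac\rho{\cosh t}
\]
define a bounce. The scattering data of \cite{SY}, continued to imaginary
amplitude, give $w_\pm=\sinh(\pi\rho)/\cosh(\pi\lambda/2)$. This weight is in
$\mathcal W$. One finds $Q_n^+-q_n=\sum_{j\ge n}\ln(1+\rho^2/j^2)$, in agreement
with (\ref{bound}).

\section*{Conclusions}

On a rectangle, positivity alone forces a smooth solution of the doubly infinite
Toda lattice to be, up to gauge, the partition function (\ref{gas}) of two
totally positive kernels. For bounces in Fourier time, the two kernels come from
matrix models with weights in $\mathcal W$, and any two such models are joined
by exactly one bounce. The product of bosonic determinants in the logarithmically
confined ensemble is therefore a structure that the lattice itself requires, up
to a Gaussian factor.

Theorem~\ref{T2} does not classify all global solutions of (\ref{chain}). It
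leaves out, for example, the solutions whose forces are periodic in $n$, and
those for which $M_n$ is monotone. Theorem~\ref{T1} describes them on every
quadrant, but we have not parametrized them by weights.

\section*{Appendix A. Derivation of the TLE for the partition function}

We prove Proposition~\ref{PA}. Consider the disjoint union of $[0,X)$ and
$[0,Y)$. The letters $x,a$ denote points of the first component, and $y,b$
points of the second. Define a kernel on this union by
\[
K(x,y)=F(x,y),\qquad K(y,x)=-G(x,y),\qquad K(x,x')=K(y,y')=0 .
\]
Its Fredholm determinant on $\Lambda=[0,a]\sqcup[0,b]$ is $\tau_0(a,b)\ge1$. So
the resolvent
$R=K-K_{\cdot\Lambda}(1+K_{\Lambda\Lambda})^{-1}K_{\Lambda\cdot}$ exists. It is
smooth in its arguments and in $a,b$. Varying the domain gives the standard
formulas
\begin{equation}\label{var}
\partial_aR(z,z')=-R(z,a)R(a,z'),\qquad\partial_a\ln\tau_0=R(a,a),
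\end{equation}
and the same formulas with $b$ in place of $a$. Explicitly,
\[
R(x,y)=[F-FG^T(1+FG^T)^{-1}F](x,y),
\]
and $-R(y,x)$ is the same expression with $F$ and $G$ exchanged. The kernel
$F-F^{[n]}$ has rank at most $n$. Applying the determinant formula for a finite
rank perturbation to (\ref{fred}) gives
\[
\tau_n(a,b)=\tau_0(a,b)\,
\det[\partial_x^i\partial_y^jR(x,y)]_{i,j=0}^{n-1}\Big|_{x=a,\,y=b}.
\]
In particular $u=R(a,b)$ and $v=-R(b,a)$. Replacing $G$ by $\epsilon G$ gives
(\ref{neu}).

By (\ref{var}), $\partial_a\partial_b\ln\tau_0=uv$, which is (\ref{TLE}) for
$n=0$. For sets $I,J$ of $n\ge1$ nonnegative integers put
\[
M_{IJ}=\tau_0\det[\partial_x^i\partial_y^jR(x,y)]_{i\in I,\,j\in J}
\Big|_{x=a,\,y=b}.
\]
By (\ref{var}), varying the endpoint $a$ of $\Lambda$ adds multiples of the
undifferentiated row to all rows. If $0\in I$, this contributes $-R(a,a)M_{IJ}$
to $\partial_aM_{IJ}$, which cancels the contribution of $\tau_0$. In that case
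$\partial_a$ acts only through the argument $x=a$. Similarly, if $0\in J$, then
$\partial_b$ acts only through $y=b$. With $I=\{0,\dots,n-1\}$ and
$I'=\{0,\dots,n-2,n\}$ we obtain
\[
\tau_n=M_{II},\qquad\partial_a\tau_n=M_{I'I},\qquad
\partial_b\tau_n=M_{II'},\qquad\partial_a\partial_b\tau_n=M_{I'I'} .
\]
The Sylvester identity is now (\ref{TLE}). Negative $n$ follow by exchanging $F$
and $G$.

To compute the cut, fix $x$ and put $f(a,b)=R(x,b)$ and $g(a,b)=R(x,a)$. By
(\ref{var}),
\[
\partial_af=-ug,\qquad\partial_bg=vf .
\]
Also $f=u$ for $a=x$, and $g=0$ for $b=0$. Iterating these equations gives
$f(a,b)=F^{a,0}(x,b)$. For $a=0$ the definition of $R$ gives $f=F(x,b)$. So
$F^{0,0}=F$, and by symmetry $G^{0,0}=G$.\qed

\section*{Appendix B. Total positivity of the cut}

We prove Proposition~\ref{PB}. By translation take $b=0$. In this Appendix
$u_m=\tau_{m+1}/\tau_m$ and $V_m=u_m/u_{m-1}$ are functions of $(a,y)$, and
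$x\ge a$ is a parameter. The TLE gives
$\partial_a\partial_y\ln u_m=V_{m+1}-V_m$.

\emph{The wave function.}
Put $\psi_0=F^{a,0}(x,y)$. It solves the linear Volterra equation
\begin{equation}\label{volt}
\psi_0(a,y)=u(x,y)+\int_a^xu(\xi,y)\int_0^yv(\xi,\eta)\,\psi_0(\xi,\eta)\,
d\eta\,d\xi
\end{equation}
and is smooth in $(x,a,y)$. Define $\psi_m$ for all $m\in\Z$ by
\begin{equation}\label{Ly}
\psi_{m+1}=u_m\,\partial_y(\psi_m/u_m),\qquad\psi_m\big|_{y=0}=0\quad(m<0).
\end{equation}
We claim that for all $m$
\begin{equation}\label{La}
\partial_a\psi_m=-V_m\psi_{m-1}.
\end{equation}
Let $e_m=\partial_a\psi_m+V_m\psi_{m-1}$. From (\ref{Ly}) and the TLE,
\[
u_m\partial_y(e_m/u_m)=\partial_a\psi_{m+1}+(V_{m+1}-V_m)\psi_m+V_m\psi_m
=e_{m+1}.
\]
We have $e_0=0$ by (\ref{volt}), and $e_m=0$ at $y=0$ for $m<0$. So all $e_m$
vanish.

\emph{Two bilinear identities.}
Denote by $[m_1,\dots,m_k]$ the determinant with entries
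$\partial_x^i\psi_{m_j}$, where $0\le i<k$ and $1\le j\le k$. Put
$C_m^k=[m,m+1,\dots,m+k-1]$ and $C_m^0=1$. The coefficients in (\ref{Ly}) and
(\ref{La}) do not depend on $x$, so every row satisfies both equations. By
(\ref{Ly}), $C_m^k=D_k[\psi_m]$. In particular $C_0^k=D_k[F^{a,0}]$. We claim
that wherever $C_m^k\ne0$,
\begin{align}
\partial_a\frac{C_m^{k+1}}{C_m^k}
&=-V_m\,\frac{C_{m-1}^{k+1}\,C_{m+1}^k}{(C_m^k)^2},\label{B1}\\
\partial_y\frac{C_{m-1}^{k+1}}{u_{m-1}C_m^k}
&=\frac{C_m^{k+1}\,C_{m-1}^k}{u_{m-1}(C_m^k)^2}.\label{B2}
\end{align}
For $k=0$ these are (\ref{La}) and (\ref{Ly}). For $k\ge1$, differentiating the
columns gives
\[
\partial_aC_m^k=-V_m[m-1,m+1,\dots,m+k-1],
\]
\[
\partial_yC_m^k=C_m^k\,\partial_y\ln(u_m\cdots u_{m+k-1})+[m,\dots,m+k-2,m+k].
\]
Both claims then follow from the Pl\"ucker relation
\[
[E,p]\,[E,q,r]-[E,q]\,[E,p,r]+[E,r]\,[E,p,q]=0 .
\]
For (\ref{B1}) take $E=(m+1,\dots,m+k-1)$ and $(p,q,r)=(m-1,m,m+k)$. For
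(\ref{B2}) take $E=(m,\dots,m+k-2)$ and $(p,q,r)=(m-1,m+k-1,m+k)$.

\emph{Boundary values.}
For $p\ge0$ put $c_{p,k}=\prod_{j=0}^{k-1}j!/(p+j)!$. At $a=x$ we have
$\psi_0=u_0$, so $\psi_p=0$ there for $p\ge1$, by (\ref{Ly}). By (\ref{La}),
$\psi_p$ is $(x-a)^p$ times a smooth function that equals $u_p/p!$ at $a=x$.
Reading $C_p^k$ as a Wronskian in $x$, we get
\begin{equation}\label{bx}
C_p^k=(x-a)^{pk}\big(c_{p,k}\,u_p\cdots u_{p+k-1}+O(x-a)\big).
\end{equation}
By (\ref{Ly}), $\psi_{-p}$ is $y^p$ times a smooth function. At $y=0$, the
derivative $\partial_y^{p+j}\psi_{-p}$ equals $\psi_j$ plus a combination of
$\psi_0,\dots,\psi_{j-1}$ with coefficients independent of $x$. Reading
$C_{-p}^k$ as a Wronskian in $y$, we get
\begin{equation}\label{by}
C_{-p}^k=y^{pk}\big(c_{p,k}\,C_0^k\big|_{y=0}+O(y)\big).
\end{equation}

\emph{Induction on $k$.}
We show that $C_0^k>0$ for $a\le x$, $y\ge0$, and that $C_m^k>0$ for all $m$ in
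the region $U=\{a<x,\ y>0\}$. This is trivial for $k=0$. Assume it for $k$, and
put
\[
f=\frac{C_0^{k+1}}{C_0^k},\qquad g=\frac{C_{-1}^{k+1}}{u_{-1}C_0^k}.
\]
For $m=0$, equations (\ref{B1}) and (\ref{B2}) form the closed linear system
\[
-\partial_af=u_0\,\frac{C_1^k}{C_0^k}\,g,\qquad
\partial_yg=\frac{C_{-1}^k}{u_{-1}C_0^k}\,f .
\]
Its coefficients are continuous and nonnegative, and they are positive in $U$.
By (\ref{bx}) and (\ref{by}), $f=u_k(x,y)$ for $a=x$, and $g=0$ for $y=0$. All
terms of the iteration series for this Goursat problem are nonnegative. Hence
$f\ge u_k(x,y)>0$, the function $f$ is nonincreasing in $a$, and $g>0$ in $U$.
This proves the claim for $C_0^{k+1}$ and $C_{-1}^{k+1}$.

Let $m\ge1$, and suppose that $C_{m-1}^{k+1}>0$ in $U$. By (\ref{B1}), the ratio
$C_m^{k+1}/C_m^k$ is strictly decreasing in $a$. By (\ref{bx}) it tends to $0$
as $a\uparrow x$. So $C_m^{k+1}>0$ in $U$.

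Let $m\le-1$, and suppose that $C_m^{k+1}>0$ in $U$. By (\ref{B2}), the ratio
$C_{m-1}^{k+1}/(u_{m-1}C_m^k)$ is strictly increasing in $y$. By (\ref{by}) it
tends to $0$ as $y\downarrow0$. So $C_{m-1}^{k+1}>0$ in $U$. This completes the
induction.

Thus $F^{a,b}$ is ETP, and the ratio $f=D_{k+1}[F^{a,b}]/D_k[F^{a,b}]$ is
nonincreasing in $a$ and at least $\tau_{k+1}/\tau_k$. Reading the product in
(\ref{cut}) backwards shows that the construction is symmetric under the
exchange of $(x,a)$ and $(y,b)$. This gives monotonicity in $b$. The statements
for $G^{a,b}$ follow from the symmetry $n\to-n$ of (\ref{TLE}).\qed

\begin{thebibliography}{99}
\bibitem{Mor} A.~Yu.~Morozov, Phys. Usp. {\bf 37}, 1 (1994).
\bibitem{Kanz} E.~Kanzieper, Phys. Rev. Lett. {\bf 89}, 250201 (2002).
\bibitem{SV} K.~Splittorff and J.~J.~M.~Verbaarschot, Phys. Rev. Lett.
{\bf 90}, 041601 (2003).
\bibitem{Sed} T.~A.~Sedrakyan, \emph{Toda lattice representation for random
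matrix model with logarithmic confinement}, Nucl. Phys. B {\bf 729}, 526 (2005).
\bibitem{MCIN} K.~A.~Muttalib, Y.~Chen, M.~E.~H.~Ismail and V.~N.~Nicopoulos,
Phys. Rev. Lett. {\bf 71}, 471 (1993).
\bibitem{Dar} G.~Darboux, \emph{Le\c cons sur la th\'eorie g\'en\'erale des
surfaces}, Vol.~II (Gauthier-Villars, Paris, 1889).
\bibitem{Kar} S.~Karlin, \emph{Total Positivity}, Vol.~I (Stanford University
Press, 1968).
\bibitem{Sch} I.~J.~Schoenberg, J. Analyse Math. {\bf 1}, 331 (1951).
\bibitem{OV} G.~Olshanski and A.~Vershik, Amer. Math. Soc. Transl. Ser.~2
{\bf 175}, 137 (1996).
\bibitem{FKK} Y.-P.~F\"orster, M.~Kieburg and H.~K\"osters, \emph{Polynomial
ensembles and P\'olya frequency functions}, arXiv:1710.08794.
\bibitem{UT} K.~Ueno and K.~Takasaki, Adv. Stud. Pure Math. {\bf 4}, 1 (1984).
\bibitem{Wid} H.~Widom, Commun. Math. Phys. {\bf 184}, 653 (1997).
\bibitem{KXZ} S.~Kotani, J.~Xu and S.~Zhang, \emph{Toda flow with unbounded
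initial data}, arXiv:2604.05434.
\bibitem{Zha} S.~Zhang, \emph{Global well-posedness of the Toda lattice on an
exact spectral phase space}, arXiv:2607.11491.
\bibitem{GIL} M.~A.~Guest, A.~R.~Its and C.-S.~Lin, Int. Math. Res. Not.
{\bf 2015}, 11745 (2015).
\bibitem{Moc} T.~Mochizuki, \emph{Harmonic bundles and Toda lattices with
opposite sign}, arXiv:1301.1718.
\bibitem{KW} Y.~Kodama and L.~Williams, Adv. Math. {\bf 244}, 979 (2013).
\bibitem{Niz} L.~P.~Nizhnik, \emph{The Inverse Nonstationary Scattering
Problem} (Naukova Dumka, Kiev, 1973), in Russian.
\bibitem{FS} A.~S.~Fokas and P.~M.~Santini, Physica D {\bf 44}, 99 (1990).
\bibitem{Whi} A.~M.~Whitney, J. Analyse Math. {\bf 2}, 88 (1952).
\bibitem{YL} C.~N.~Yang and T.~D.~Lee, Phys. Rev. {\bf 87}, 404 (1952).
\bibitem{GK} F.~R.~Gantmacher and M.~G.~Krein, \emph{Oscillation Matrices and
Kernels and Small Vibrations of Mechanical Systems} (AMS Chelsea, Providence,
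2002).
\bibitem{LS} A.~N.~Leznov and M.~V.~Saveliev, Lett. Math. Phys. {\bf 3}, 489
(1979).
\bibitem{Akh} N.~I.~Akhiezer, \emph{The Classical Moment Problem} (Oliver and
Boyd, Edinburgh, 1965).
\bibitem{SY} J.~Satsuma and N.~Yajima, Prog. Theor. Phys. Suppl. {\bf 55}, 284
(1974).
\end{thebibliography}

\end{document}
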